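# Tail probabilities of ratio tests for change point detection

Claude

*Autonomous unpublished manuscript*

**Abstract:** The ratio tests of Horváth, Horváth and Hušková divide a CUSUM functional of the data before a split point by the same functional of the data after it, and maximize over the split. We ask what the maximization contributes to the probability of a false alarm, and which split points are responsible. We obtain the exact tail asymptotics of all three limit distributions, with explicit constants. In the tail, the maximization amounts to fitting a best straight line to the partial sums, and the alarm is decided at a single random split point next to the trimming boundary. We also treat two-sided and weighted statistics, and show that for linear processes the formulas approximate very small p-values with vanishing relative error.

## 1. Introduction

Tests for a change in the mean are often run at very small significance levels, for instance when many series are screened at once. Simulation is then expensive, and one needs the tail of the null distribution. For the classical CUSUM tests this tail is given by the formulas of Kolmogorov, Kuiper and Watson. In this paper we find it for the ratio tests of Horváth, Horváth and Hušková [5], which require no estimate of the long run variance.

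Let $X_k=\mu_k+e_k$, $1\le k\le n$, and let $H_0$ be the hypothesis $\mu_1=\dots=\mu_n$. The errors are centered, and $n^{-1/2}\sum_{k\le nt}e_k$ converges weakly to $\sigma W(t)$, where $\sigma>0$ and $W$ is a Wiener process. For a block $a<j\le b$ with sample mean $\bar X$, let $S_j=\sum_{a<l\le j}(X_l-\bar X)$, let $\bar S$ be the average of these sums, and put

$$\Sigma_1(a,b)=\max_j|S_j|,\qquad \Sigma_2(a,b)=\max_jS_j-\min_jS_j,\qquad \Sigma_3(a,b)=\Big(\sum_j(S_j-\bar S)^2\Big)^{1/2}.$$

For $0<\delta<1/2$ the ratio statistics are

$$V_{n,i}=\max_{n\delta\le k\le n-n\delta}\frac{\Sigma_i(0,k)}{\Sigma_i(k,n)},\qquad i=1,2,3.$$

(In [5] the third statistic is squared, and the denominator of the first has one more term, which affects nothing below.) For a continuous function $f$ on an interval $J$ define

$$\|f\|_{1,J}=\sup_J|f|,\qquad \|f\|_{2,J}=\sup_Jf-\inf_Jf,\qquad \|f\|_{3,J}=\min_a\Big(\int_J(f-a)^2\Big)^{1/2}.$$

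Write $W^J$ for $W$ minus its chord over $J$. It is proved in [5] that under $H_0$

$$V_{n,i}\xrightarrow{\mathcal D}V_i=\sup_{\delta\le t\le1-\delta}R_i(t),\qquad R_i(t)=\frac{\|W^{[0,t]}\|_{i,[0,t]}}{\|W^{[t,1]}\|_{i,[t,1]}}.$$

Critical values were simulated in [5], and resampling methods were developed by Madurkayová [7] and Peštová and Pešta [10]. The related self-normalized tests of Shao and Zhang [14], Pešta and Wendler [9] and Heinrichs and Mies [4] are also calibrated by simulation or resampling. We know of no earlier exact tail asymptotics for these suprema. The theorems on Gaussian extremes (cf. Piterbarg [12]) do not apply directly, because a large ratio combines a large deviation of the numerator with a small deviation of the denominator.

For $0<t<1$ let $\rho=(1-t)/t$ and

$$\gamma_1(t)=\pi\sqrt\rho,\qquad\gamma_2(t)=2\pi\sqrt\rho,\qquad\gamma_3(t)=\pi\rho .$$

At a fixed split point, classical formulas give, with $z=\gamma_i(t)x\to\infty$,

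$$P\{R_i(t)>x\}\sim4ze^{-z}\quad(i=1,3),\qquad P\{R_2(t)>x\}\sim2z^3e^{-z}.\tag{1.1}$$

To describe the suprema, let $p_1=2$, $p_2=4$, $p_3=3/2$ and

$$K_1(t)=\frac4\pi\sqrt{t(1-t)}\,\coth\frac{\pi\sqrt\rho}2,$$

$$K_2(t)=\frac4{3\pi}\sqrt{t(1-t)}\int_0^1\sin^2(\pi y)\coth(\pi\sqrt\rho\,y)\,dy,$$

$$K_3(t)=\frac{\sqrt{2/(3\pi)}}{\Gamma((3+\rho)/2)}\int_{-\infty}^\infty\frac{e^{-y^2/2}\,dy}{U(\rho/2,y)\,U(\rho/2,-y)}.$$

Here $U(a,\cdot)$ is the parabolic cylinder function [8, §12.2], the standard solution of $U''=(y^2/4+a)U$ that vanishes at $+\infty$. Finally, put

$$\Psi_i(t,x)=K_i(t)\,z^{p_i}e^{-z},\qquad z=\gamma_i(t)x.$$

**Theorem 1.1.** *Let $i\in\{1,2,3\}$ and $0<t_0<1$. As $x\to\infty$,*

$$P\Big\{\sup_{t_0\le s\le t}R_i(s)>x\Big\}\sim\Psi_i(t,x),$$

*uniformly for $t$ in compact subsets of $(t_0,1)$. In particular, $P\{V_i>x\}\sim\Psi_i(1-\delta,x)$.*

Thus the maximization multiplies the tail by a factor of order $x$ for the first two statistics, and of order $x^{1/2}$ for the third. This is so although $R_1(t)$ and $R_3(t)$ have the same distribution up to scale, by an identity of Watson [15].

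The next result explains the factor. Let $\hat b$ be the smallest $b$ minimizing the seminorm $\|\cdot\|_{i,[1-\delta,1]}$ of $s\mapsto W(1)-W(s)-b(1-s)$. Let $\hat t$ be the largest $s\le1-\delta$ for which the chord of $W$ over $[s,1]$ has slope $\hat b$, with $\hat t=0$ if there is none.

**Theorem 1.2.** *Let $i\in\{1,2,3\}$. Conditionally on $V_i>x$, with probability tending to one as $x\to\infty$,*

$$R_i(\hat t)>x\ge R_i(1-\delta)\qquad\text{and}\qquad R_i(s)\le x\ \text{ for all }\ \delta\le s\le1-\delta-x^{-3/4}.$$

To detect changes into or out of a random walk, [5] also uses statistics with limits $Z_i=\sup_{\delta\le t\le1-\delta}1/R_i(t)$ and $\max(V_i,Z_i)$. By time reversal, $Z_i$ has the law of $V_i$.

**Theorem 1.3.** *For $i\in\{1,2,3\}$, $P\{\max(V_i,Z_i)>x\}\sim2\Psi_i(1-\delta,x)$ as $x\to\infty$.*

A weight function can move the false alarms away from the boundary. Many split points then contribute, and for $i=1,2$ the constant is still explicit.

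**Theorem 1.4.** *Let $i\in\{1,2\}$ and $0<t_1<t_2<1$. Let $q$ be positive, nonincreasing and continuously differentiable on $[t_1,t_2]$, and assume that the minimum of $\gamma_i/q$ is attained at some interior point. As $x\to\infty$,*

$$P\Big\{\sup_{t_1\le t\le t_2}q(t)R_i(t)>x\Big\}\sim\int_{t_1}^{t_2}\frac{K_i(t)}{2t(1-t)}\,z(t)^{p_i+1}e^{-z(t)}\,dt,\qquad z(t)=\frac{\gamma_i(t)x}{q(t)}.\tag{1.2}$$

**Remark 1.1.** The proofs involve the distance of a Wiener process from its best fitting line. Chen [3] found the law of this distance in the cases $i=1,2$, and the $L^2$ case is treated by Ai, Li and Liu [1]. The integration over slopes in our Lemma 3.1 appears in [3, Section 3], and part (a) of that lemma could be derived from these papers. We also need the sharpness of the minimum and the position of the path relative to the fitted line. Localization and rescaling follow the general pattern of [12].

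**Remark 1.2.** All results are first order asymptotics. We do not assess their numerical accuracy at conventional levels, and we have no version of Theorem 1.4 for $i=3$.

## 2. Applications

Our first application concerns critical values. By Theorem 1.1, the upper $\alpha$-quantile $x_\alpha$ of $V_i$ satisfies

$$\gamma_i(1-\delta)\,x_\alpha=\log(1/\alpha)+p_i\log\log(1/\alpha)+\log K_i(1-\delta)+o(1),\qquad\alpha\to0.$$

For the value $\delta=0.2$ used in [5],

$$P\{V_1>x\}\sim\frac{2\pi}5\coth\Big(\frac\pi4\Big)x^2e^{-\pi x/2},$$

and the constant is about $1.916$.

This also shows what it costs not to estimate $\sigma$. Suppose the mean changes by $\Delta_n$ at time $[n\theta]$, with $0<\theta<1-\delta$. Every denominator is at least the best linear fit error of the backward partial sums over the last $[n\delta]$ observations, so $V_{n,i}=O_P(1+n^{1/2}|\Delta_n|)$. At nominal levels $\alpha_n\to0$, the power therefore tends to zero if $n^{1/2}|\Delta_n|=o(\log(1/\alpha_n))$. The CUSUM test with known $\sigma$ is consistent as soon as $n^{1/2}|\Delta_n|/(\log(1/\alpha_n))^{1/2}\to\infty$.

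The second application is to two natural weights. The first makes the marginal distribution independent of $t$. The second gives the untrimmed limit variable in Remark 1.1 of [5].

**Corollary 2.1.** *As $x\to\infty$,*

$$P\Big\{\sup_{\delta\le t\le1-\delta}\sqrt{\tfrac{1-t}t}\,R_1(t)>x\Big\}\sim2\pi^2x^3e^{-\pi x}\int_\delta^{1-\delta}\coth\Big(\frac\pi2\sqrt{\tfrac{1-t}t}\Big)\frac{dt}{\sqrt{t(1-t)}}.$$

*If $\nu>1/2$ and $z=\pi(2\nu)^\nu(2\nu-1)^{1/2-\nu}x$, then*

$$P\Big\{\sup_{0<t<1}(1-t)^\nu R_1(t)>x\Big\}\sim\sqrt{\frac8{\pi\nu}}\,\coth\Big(\frac\pi2\sqrt{2\nu-1}\Big)z^{5/2}e^{-z}.$$

The third application is to finite samples. Let $e_k=\sum_{j\ge0}\alpha_j\chi_{k-j}$, where the $\chi_j$ are independent, identically distributed, centered and nondegenerate, and

$$Ee^{c|\chi_0|}<\infty\ \text{ for some }c>0,\qquad\sum_jj|\alpha_j|<\infty,\qquad\sum_j\alpha_j\ne0.\tag{2.1}$$

This includes the Gaussian AR(1) errors studied in [5].

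**Theorem 2.1.** *If $H_0$ and (2.1) hold, $x_n\to\infty$ and $x_n=o(n^{1/5})$, then*

$$P\{V_{n,i}>x_n\}\sim\Psi_i(1-\delta,x_n),\qquad i=1,2,3.$$

We do not claim that the exponent $1/5$ is optimal.

## 3. Proofs

We fix $i$ and drop it from the notation. Throughout, $x$ is large, $\iota(s)=s$, and $c,C$ are positive constants. All estimates are uniform for $t$ in compact subsets of $(t_0,1)$.

We first reverse and rescale time. Put $T=1/(1-t)$ and $T_0=(1-t_0)T$, so that $T-1=1/\rho$. Then $Y(u)=T^{1/2}(W(1)-W(1-u/T))$ is a Wiener process on $[0,T]$. We continue it beyond $T$ and denote its filtration by $(\mathcal F_u)$. For $1\le u\le T_0$ let

$$b(u)=\frac{Y(u)}u,\qquad B_u=Y-Y(T)+\frac{Y(T)-ub(u)}{T-u}\,(T-\iota),$$

$$D(u)=\|Y-b(u)\iota\|_{[0,u]},\qquad M(u)=\|B_u\|_{[u,T]}.$$

Then $R(1-u/T)=M(u)/D(u)$, and $[1,T_0]$ corresponds to $[t_0,t]$. For $1\le u\le v\le T_0$,

$$\sup_{[v,T]}|B_u-B_v|\le C|b(u)-b(v)|+C(v-u)\big(|b(u)|+|Y(T)|\big).\tag{3.1}$$

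TABLE 1. *Constants and functions used in the proofs*

| $i$ | $h$ | $g$ | $\beta$ | $A(z)$ | $L_0(z)$ | $\mathcal S$ | $\Pi(y)$ | $\phi(y)$, $y\in\mathcal S$ |
|---|---|---|---|---|---|---|---|---|
| 1 | $1/2$ | $2$ | $\pi/2$ | $2$ | $2z^2/\pi$ | $(-1,1)$ | $0$ | $\frac\pi4\cos\frac{\pi y}2$ |
| 2 | $1/2$ | $2$ | $\pi$ | $2z$ | $4z^3/(3\pi^2)$ | $(0,1)$ | $0$ | $\frac\pi2\sin\pi y$ |
| 3 | $1$ | $2\pi$ | $1/2$ | $2$ | $2z^{3/2}/\sqrt3$ | $\mathbb R$ | $y^2/8$ | $(4\pi)^{-1/2}e^{-y^2/4}$ |

With the notation of Table 1, put

$$\omega=g\rho^hx,\qquad z=\beta\omega=\gamma(t)x,\qquad\varepsilon=(\beta/\omega)^{1/2},\qquad\lambda=h\beta^2.$$

Thus $x\asymp\omega\asymp z\asymp\varepsilon^{-2}$ and $\omega^2\varepsilon^2=z$.

Let $\xi$ be the seminorm of a Brownian bridge on $[0,1]$, and let $\bar F(y)=P\{\xi>y\}$. The formulas of Kolmogorov, Kuiper and Watson (cf. [2], [15]) give

$$\bar F(y/g)\sim A(y^2)e^{-y^2/2}\quad(y\to\infty),\qquad Ee^{-\omega^2\xi^2/2}=\begin{cases}z/\sinh z,&i=1,3,\\ \big((z/2)/\sinh(z/2)\big)^2,&i=2.\end{cases}\tag{3.2}$$

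By scaling, $D(u)$ has the law of $u^h\xi$. By the strong Markov property, for every stopping time $\tau\ge1$,

$$P\{M(\tau)>y\mid\mathcal F_\tau\}=\bar F\big(y/(T-\tau)^h\big)\quad\text{on }\{\tau\le T_0\}.\tag{3.3}$$

Next we introduce the best fitting line. The function $N(b)=\|Y-b\iota\|_{[0,1]}$ is convex and tends to infinity with $|b|$. Let $D_*$ be its minimum and $b_*$ its smallest minimizer, and let $|I(w)|$ be the length of the interval $I(w)=\{b:N(b)\le w\}$. The seminorms increase with the interval, so

$$D(u)\ge N(b(u))\ge D_*.\tag{3.4}$$

Put $r=Y-b_*\iota-a_*$. Here $a_*=0$ if $i=1$, while $a_*$ is the minimum of $Y-b_*\iota$ on $[0,1]$ if $i=2$, and its mean on $[0,1]$ if $i=3$. Note that $r(u)-r(0)=u(b(u)-b_*)$. Finally, let

$$L(\omega)=Ee^{-\omega^2D_*^2/2},\qquad dQ=L(\omega)^{-1}e^{-\omega^2D_*^2/2}\,dP,$$

$$G=\big\{\varepsilon/2\le D_*\le2\varepsilon,\ \ |I(D_*+2\varepsilon^{5/2})|\le\varepsilon^{3/2}\big\}.$$

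**Lemma 3.1.** *As $\omega\to\infty$:*

(a) *$L(\omega)\sim L_0(z)e^{-z}$.*

(b) *$D_*/\varepsilon\to1$ in $Q$-probability, and $Q(G^c)=O(\exp(-c\varepsilon^{-3/2}))$.*

(c) *Under $Q$, $(r(0),r(1))/\varepsilon$ converges in distribution to an independent pair $(\zeta_0,\zeta_1)$. Both variables have density $\phi$, except that $\zeta_0=0$ if $i=1$.*

*Proof.* **Step 1: part (a) for $i=1,2$.** Conditioning on the endpoint shows that, for nonnegative functionals $\Phi$ on $C[0,1]$,

$$E\int_{\mathbb R}\Phi(Y-b\iota)\,db=\sqrt{2\pi}\,E\big[e^{W(1)^2/2}\Phi(W)\big].\tag{3.5}$$

Let $\Lambda(f)$ be the location of the maximum of $|f|$ if $i=1$, and the distance between the locations of the maximum and minimum of $f$ if $i=2$. Then $|N'(b)|=\Lambda(Y-b\iota)$ for almost all $b$. Integration along the two monotone branches of $N$ gives

$$e^{-\omega^2D_*^2/2}=\frac{\omega^2}2\int N(b)|N'(b)|e^{-\omega^2N(b)^2/2}\,db.$$

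Given $Y$, draw $\tilde b$ from the density proportional to this integrand. Then $\omega^2(N(\tilde b)^2-D_*^2)/2$ is standard exponential. By (3.5), with seminorms taken on $[0,1]$,

$$L(\omega)E_Q\Phi(Y-\tilde b\iota)=\sqrt{\pi/2}\,\omega^2E\big[\Phi(W)\|W\|\Lambda(W)e^{W(1)^2/2-\omega^2\|W\|^2/2}\big].\tag{3.6}$$

Since $|W(1)|\le\|W\|$, values of $\|W\|$ bounded away from zero contribute $O(e^{-c\omega^2})$ for bounded $\Phi$. For small values we use the transition density of $W$ killed outside $(l,m)$,

$$f_s(y,y')=\frac2d\sum_{j\ge1}\sin\frac{j\pi(y-l)}d\,\sin\frac{j\pi(y'-l)}d\,e^{-j^2\pi^2s/(2d^2)},\qquad d=m-l.$$

For fixed $s$ and $d\to0$, the leading terms of its derivatives in $l$ and $m$ come from differentiating the exponential with $j=1$.

Let $i=1$ and $(l,m)=(-w,w)$. On the event that $|W|$ attains its maximum after time $s\in(0,1)$, the pair $(\|W\|,W(1))$ has density

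$$\int f_s(0,y')\,\partial_wf_{1-s}(y',y)\,dy'=\frac{\pi^2}{4w^4}e^{-\beta^2/(2w^2)}\Big((1-s)\cos\frac{\pi y}{2w}+o(1)\Big).$$

Let $i=2$ and $w=m-l$. On the event that the minimum is attained before $s$ and the maximum after $s$, the triple $(\min W,\max W,W(1))$ has density

$$-\int\partial_lf_s(0,y')\,\partial_mf_{1-s}(y',y)\,dy'=\frac{2\pi^4}{w^7}e^{-\beta^2/(2w^2)}\Big(s(1-s)\sin\frac{-\pi l}w\sin\frac{\pi(y-l)}w+o(1)\Big).$$

The opposite order gives the same expression. The errors are uniform in $l$ and $y$ as $w\to0$. The brackets are also bounded uniformly in $s$, because the densities are dominated by $\partial_wf_1$ and $-\partial_l\partial_mf_1$, respectively.

Integrating the indicators of these events over $s$ gives $\Lambda(W)$. Hence, under the measure $\Lambda(W)\,dP$, the density of $\|W\|$ is asymptotic to

$$\frac\pi2w^{-3}e^{-\beta^2/(2w^2)}\quad(i=1),\qquad\frac{8\pi^2}3w^{-5}e^{-\beta^2/(2w^2)}\quad(i=2).$$

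The function $\exp(-\beta^2/(2w^2)-\omega^2w^2/2)$ has integral $\sqrt{\pi/2}\,\omega^{-1}e^{-z}$ over $(0,\infty)$ and concentrates at $w/\varepsilon=1$. Laplace's method in (3.6) now gives (a). It also gives (c) with $\tilde b$ in place of $b_*$ in the definition of $r$.

**Step 2: parts (a) and (c) for $i=3$.** Let $\ell$ run over the affine functions, and let $d\ell$ be Lebesgue measure on $(\ell(0),\ell(1))$. Since $\int_0^1(r+\ell)^2=D_*^2+\int_0^1\ell^2$, the measure

$$\exp\Big(-\frac{\omega^2}2\int_0^1(r+\ell)^2\Big)dP\,d\ell$$

has mass $2\pi\sqrt{12}\,\omega^{-2}L(\omega)$. After normalization it is the product of $Q$ and a Gaussian law under which $\ell$ is of order $1/\omega=o(\varepsilon)$.

Under $P$, the function $r$ is a Brownian bridge plus an affine function. By translation invariance of $d\ell$ and Mehler's formula, the end values of $r+\ell$ have the unnormalized density

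$$\Big(\frac\omega{\sinh\omega}\Big)^{1/2}\exp\Big(\frac{(y_1-y_0)^2}2-\frac{\omega\big((y_0^2+y_1^2)\cosh\omega-2y_0y_1\big)}{2\sinh\omega}\Big).$$

Its integral is asymptotic to $\sqrt{2\omega}\,e^{-\omega/2}\,2\pi/\omega$. After normalization, its coordinates are asymptotically independent normal variables with variance $1/\omega=2\varepsilon^2$. This proves (a) and (c).

**Step 3: part (b).** By (a), $E_Q\exp(\theta\omega^2D_*^2/2)=O(\exp(z-z\sqrt{1-\theta}))$ for fixed $\theta<1$. Markov's inequality with small $|\theta|$ gives $Q\{|D_*/\varepsilon-1|>\eta\}=O(e^{-cz})$ for every $\eta>0$, with $c$ depending on $\eta$.

If $i=3$, then $N(b)^2=D_*^2+(b-b_*)^2/12$. The length in the definition of $G$ is therefore $O(\varepsilon^{7/4})$ when $D_*\le2\varepsilon$, and (b) follows.

Let $i=1,2$, $\theta=\varepsilon^{3/2}/4$ and $\varepsilon/2\le w\le3\varepsilon$. If $|I(w)|>4\theta$, the set of $b$ with both $b\pm\theta\in I(w)$ has measure at least $2\theta$. By (3.5),

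$$P\{|I(w)|>4\theta\}\le C\theta^{-1}P\{\|W+\theta\iota\|\le w,\ \|W-\theta\iota\|\le w\}.$$

On the last event both $W\pm\theta\iota$ have range at most $d=\pi w/\beta$. Hence there are real numbers $m_0,s_0$ such that $|W(s)-m_0|+\theta|s-s_0|\le d/2$ on $[0,1]$. So $W$ has range at most $d-\theta/3$ on one of $[0,1/3]$ and $[2/3,1]$, and at most $d$ on the rest.

By the series for $f_s$, the range over a fixed time $s$ is at most $d\le1$ with probability $O(d^{-2}e^{-\pi^2s/(2d^2)})$. Independence of increments now gives

$$P\{|I(w)|>\varepsilon^{3/2}\}\le\varepsilon^{-C}\exp\big(-\beta^2/(2w^2)-c\varepsilon^{-3/2}\big).$$

Cover the values $\varepsilon/2\le D_*\le2\varepsilon$ by intervals $[w_j,w_j+\varepsilon^{5/2}]$ and apply this bound with $w=w_j+3\varepsilon^{5/2}$. Since $\omega^2w_j^2/2+\beta^2/(2w^2)\ge z-C\varepsilon^{-1/2}$, summation proves (b).

Finally, for $i=1,2$ we have $N(\tilde b)-D_*=O_Q(\varepsilon^3)$. By (b), $|\tilde b-b_*|\le\varepsilon^{3/2}$ with $Q$-probability tending to one, which completes the proof of (c). □

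Part (a) and Markov's inequality with $\omega=\beta/w^2$ yield

$$P\{D_*\le w\}\le Ce^{-c/w^2},\qquad w>0.\tag{3.7}$$

We call an event *negligible* if its probability is $O(\exp(-z-c\varepsilon^{-1/4}))$.

**Lemma 3.2.** (a) *Outside a negligible event, whenever $u\in[1,T_0]$ and $M(u)>xD(u)$, the event $G$ occurs and*

$$u\le1+\varepsilon^{7/4},\quad D(u)\le D_*+2\varepsilon^{5/2},\quad|b(u)-b_*|\le\varepsilon^{3/2},\quad|b_*|+|Y(T)|\le2\varepsilon^{-1/4}.\tag{3.8}$$

(b) *Let $1\le u_1\le T_0$, and let $\mathcal K$ be a sublevel set of a continuous seminorm of the increments of $Y$ on $[u_1,T]$. Then*

$$P\Big(\mathcal K\cap\Big\{\sup_{1\le u\le u_1}M(u)/D(u)>x\Big\}\Big)\le\varepsilon^{-C}e^{-z}P(\mathcal K)+O(e^{-2z}).$$

*Proof.* Except with probability $O(\exp(-c\varepsilon^{-4}))$, we have $\sup_{[0,T]}|Y|\le\varepsilon^{-2}$ and $D_*\ge\varepsilon^2$, and the oscillation of $Y$ over subintervals of $[0,T]$ of length $\varepsilon^{20}$ is at most $\varepsilon^8$. Then $b$, $D$ and $M$ vary by at most $C\varepsilon^8$ over such intervals.

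Take a grid of mesh $\varepsilon^{20}$ starting at 1. If $M(u)>xD(u)$ and $v$ is the last grid point not exceeding $u$, then

$$\mathcal E_v=\{M(v)>(x-1)D(v)\}$$

occurs. There are only $O(\varepsilon^{-20})$ grid points, so it suffices to give bounds that are uniform in $v$.

By (3.2), $\bar F(y/g)\le C\omega\exp(-(1-1/\omega)^2y^2/2)$ for all $y\ge0$. With $\omega_1=(\omega-1)(1-1/x)=\omega-O(1)$, it follows that

$$P(\mathcal E_v\mid\mathcal F_v)\le C\omega e^{-\omega_1^2D(v)^2/2},\qquad P(\mathcal E_v)\le C\omega^3\exp(-zv^h).\tag{3.9}$$

Thus $\mathcal E_v$ is negligible if $v>1+\varepsilon^{7/4}/2$. Also, $\mathcal E_v$ is independent of $(b(v),Y(T))$, so its intersection with $\{|b(v)|+|Y(T)|>\varepsilon^{-1/4}\}$ is negligible.

Separating the cases $D(v)\le3\varepsilon$ and $D(v)>3\varepsilon$ in (3.9) gives

$$P(\mathcal E_v\mid\mathcal F_v)\le C\omega\big(e^{-\omega^2D(v)^2/2}+e^{-2z}\big).$$

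By (3.4) and Lemma 3.1, $\mathcal E_v\cap G^c$ is negligible. So is $\mathcal E_v\cap G\cap\{D(v)>D_*+\varepsilon^{5/2}\}$, since on this event $\omega^2(D(v)^2-D_*^2)\ge c\varepsilon^{-1/2}$. Outside these events $D(u)\le D_*+2\varepsilon^{5/2}$. Then (3.4) and $G$ give $|b(u)-b_*|\le\varepsilon^{3/2}$, and (a) follows.

For (b) we use the Gaussian correlation inequality of Royen [13]: closed symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. It extends to Wiener measure by finite-dimensional approximation. Given $\mathcal F_v$, with $v\le u_1$, both $\mathcal E_v^c$ and $\mathcal K$ are such sets of future increments. Hence $P(\mathcal E_v\cap\mathcal K)\le P(\mathcal E_v)P(\mathcal K)$, and we sum (3.9) over the grid. □

The next lemma replaces the supremum by the value at a stopping time. It includes a delay $\kappa\ge0$, which is needed only for Theorem 1.4. Let $u_0=1+\kappa\varepsilon^2$ and

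$$\tau=\inf\{u\ge u_0:r(u)=r(0)\},\qquad\tau'=\inf\{u\ge u_0:|r(u)-r(0)|\le3\varepsilon^{3/2}\}.$$

Put $\underline D=D_*$ if $i=1,2$, and $\underline D^2=D_*^2+(1-\varepsilon)\int_1^{\tau'}r^2$ if $i=3$. Define

$$G'=\big\{\varepsilon/3\le D_*\le3\varepsilon,\ \ \tau'\le1+2\varepsilon^{7/4},\ \ \|Y-b_*\iota\|_{[0,\tau']}\le D_*+\varepsilon^{5/4}\big\},$$

$$\mathcal A=\{\tau\le T_0,\ M(\tau)>xD(\tau)\},\qquad\mathcal B=\Big\{\sup_{u_0\le u\le T_0}\frac{M(u)}{D(u)}>x\Big\},\qquad\mathcal C=G'\cap\{M(\tau')>x\underline D-\varepsilon^{5/4}\}.$$

Let $\Theta$ be a Wiener process started at $\zeta_1$, with increments independent of $(\zeta_0,\zeta_1)$. Let $\vartheta=\inf\{s\ge\kappa:\Theta(s)=\zeta_0\}$ and

$$H_\kappa=E\Big[\exp\Big(-\int_0^\vartheta\big(\Pi(\Theta(s))+\lambda\rho\big)ds\Big);\ \Theta(s)\in\mathcal S\text{ for all }s\le\vartheta\Big].\tag{3.10}$$

**Lemma 3.3.** *We have $\mathcal A\subset\mathcal B$, and $\mathcal B\setminus\mathcal C$ is negligible. Each of the three events has probability $A(z)L(\omega)(H_\kappa+o(1))$. These statements hold uniformly for bounded $\kappa$.*

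*Proof.* The first inclusion is clear. Suppose that $u\ge u_0$, $M(u)>xD(u)$, and that $G$ and (3.8) hold. Then $\tau'\le u$ and

$$\|Y-b_*\iota\|_{[0,\tau']}\le D(u)+C\varepsilon^{3/2},$$

so $G'$ occurs. By (3.1), $M(u)\le M(\tau')+C\varepsilon^{3/2}$.

We also have $D(u)\ge\underline D$. For $i=1,2$ this is (3.4). For $i=3$, every affine $\ell$ satisfies

$$\int_0^{\tau'}(r-\ell)^2\ge D_*^2+\int_0^1\ell^2+(1-\varepsilon)\int_1^{\tau'}r^2-\frac1\varepsilon\int_1^{\tau'}\ell^2\ge\underline D^2,$$

because $\int_1^{\tau'}\ell^2\le C\varepsilon^{7/4}\int_0^1\ell^2$. Hence $\mathcal C$ occurs, and $\mathcal B\setminus\mathcal C$ is negligible.

It remains to bound $P(\mathcal C)$ from above and $P(\mathcal A)$ from below. By (3.3),

$$\frac{P(\mathcal C)}{A(z)L(\omega)}=E_Q\Big[\frac{e^{\omega^2D_*^2/2}}{A(z)}\bar F\Big(\frac{x\underline D-\varepsilon^{5/4}}{(T-\tau')^h}\Big);\ G'\Big],\tag{3.11}$$

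$$\frac{P(\mathcal A)}{A(z)L(\omega)}=E_Q\Big[\frac{e^{\omega^2D_*^2/2}}{A(z)}\bar F\Big(\frac{xD(\tau)}{(T-\tau)^h}\Big);\ \tau\le T_0\Big].\tag{3.12}$$

On $G'$, the argument of $\bar F$ in (3.11) is at least $(\omega D_*-C\varepsilon^{5/4})/g$, and $\omega D_*\asymp1/\varepsilon$. So the integrand in (3.11) is bounded, by (3.2).

To obtain uniformity, take any sequence $x\to\infty$ along which $t$ and $\kappa$ converge. Under $Q$, the increments of $Y$ after time 1 are still those of a Wiener process independent of $\mathcal F_1$. The same is not quite true of $r$, which has the additional drift $-b_*$. However, $Y(1)$ is independent of $D_*$, so it remains standard normal under $Q$, and $b_*=Y(1)-r(1)+r(0)=O_Q(1)$. After rescaling, the drift is $-\varepsilon b_*=o_Q(1)$.

By Lemma 3.1 and Skorokhod's representation, we may therefore assume that, almost surely, $D_*/\varepsilon\to1$, $r(0)/\varepsilon\to\zeta_0$ and

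$$r(1+\varepsilon^2s)/\varepsilon\to\Theta(s)\quad\text{locally uniformly in }s\ge0.$$

Almost surely $\Theta(\kappa)\ne\zeta_0$, and $\Theta$ crosses $\zeta_0$ immediately after $\vartheta$. Hence both $(\tau-1)/\varepsilon^2$ and $(\tau'-1)/\varepsilon^2$ tend to $\vartheta$. Note also that $b(\tau)=b_*$.

Let $i=1,2$. If $\Theta$ leaves $\mathcal S$ before $\vartheta$, then almost surely it leaves the closure of $\mathcal S$ before $\vartheta$, and $G'$ eventually fails. Otherwise $r$ eventually stays, on $[1,\tau]$, within $[-D_*,D_*]$ if $i=1$ and within $[0,D_*]$ if $i=2$. In that case $D(\tau)=D_*=\underline D$.

Let $i=3$. Then $D(\tau)^2\le D_*^2+\int_1^\tau r^2$, and substituting this bound can only decrease (3.12). Since $\omega^2\varepsilon^4=\beta^2$, both $\frac{\omega^2}2\int_1^\tau r^2$ and $\frac{\omega^2}2(\underline D^2-D_*^2)$ tend to $\int_0^\vartheta\Pi(\Theta(s))\,ds$.

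In all cases $gx/(T-\tau)^h=\omega(1-\rho(\tau-1))^{-h}$ and

$$\tfrac12\omega^2D_*^2\big((1-\rho(\tau-1))^{-2h}-1\big)\to\lambda\rho\vartheta.$$

The same holds for $\tau'$. The term $\varepsilon^{5/4}$ changes the exponent in (3.2) by $O(\varepsilon^{1/4})$.

Consequently the random variable in (3.10) is at least the upper limit of the integrand in (3.11), and at most the lower limit of the integrand in (3.12). Fatou's lemma, in both directions, completes the proof, since $H_\kappa$ is continuous in $(\kappa,\rho)$. □

*Proof of Theorem 1.1.* By Lemmas 3.1 and 3.3 with $\kappa=0$, the probability equals $A(z)L_0(z)e^{-z}(H_0+o(1))$. We compute $H_0$.

Given $\zeta_0=a$ and $\zeta_1=y$, denote the expectation in (3.10) by $\psi(y)$. By the Feynman–Kac formula, $\psi''=2(\Pi+\lambda\rho)\psi$ on $\mathcal S\setminus\{a\}$, with $\psi(a)=1$ and $\psi$ vanishing at the ends of $\mathcal S$. From Table 1, $\phi''=2(\Pi-\lambda)\phi$. Therefore $(\psi'\phi-\psi\phi')'=2\lambda(1+\rho)\psi\phi$ away from $a$, and

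$$\int_{\mathcal S}\psi\phi=\frac{\phi(a)\,j(a)}{2\lambda(1+\rho)},\qquad j(a)=\psi'(a-)-\psi'(a+).$$

Put $k=\beta\sqrt\rho$. Solving the equation for $\psi$ gives $j(0)=2k\coth k$ if $i=1$, and $j(a)=k\coth(ka)+k\coth(k(1-a))$ if $i=2$. If $i=3$, the Wronskian formula in [8, §12.2] gives

$$j(a)=\frac{\sqrt{2\pi}}{\Gamma((1+\rho)/2)\,U(\rho/2,a)\,U(\rho/2,-a)}.$$

Average over $a=\zeta_0$ and use $\sqrt\rho/(1+\rho)=\sqrt{t(1-t)}$. In the three cases we obtain

$$H_0=\frac\pi4K_1(t),\qquad H_0=\frac{3\pi^2}8K_2(t),\qquad H_0=\frac{\sqrt3}4K_3(t).$$

In each case $A(z)L_0(z)H_0=K_i(t)z^{p_i}$. □

*Proof of Theorem 1.2.* We have $P\{R(t)>x\}=E\bar F(\omega\xi/g)$. The concentration argument at the start of Step 3 of Lemma 3.1 applies equally to $\xi$. It shows that this expectation is asymptotic to $A(z)Ee^{-\omega^2\xi^2/2}$, which is (1.1). Hence $P\{R(1-\delta)>x\}=o(P\{V>x\})$.

Take $t_0=\delta$, $t=1-\delta$ and $\kappa=0$. On $\mathcal A$ we have $\hat t=1-\tau/T$, and $P(\mathcal A\mid\mathcal B)\to1$ by Lemma 3.3. The last assertion follows from (3.8), since $\varepsilon^{7/4}\asymp x^{-7/8}$. □

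*Proof of Theorem 1.3.* Apply Lemma 3.2(a) to the reversed path. Outside a negligible event, $Z>x$ implies

$$\mathcal K=\Big\{\min_b\|W-b\iota\|_{[0,\delta]}\le C\varepsilon\Big\}.$$

This event depends on the increments of $Y$ on $[T_0,T]$, and $P(\mathcal K)\le Ce^{-cz}$ by (3.7). Lemma 3.2(b) gives $P\{V>x,Z>x\}=o(e^{-z})$, and the result follows from Theorem 1.1. □

*Proof of Theorem 1.4.* Let $y(t)=x/q(t)$, a nondecreasing function, and call $s\in[t_1,t_2]$ an *exceedance* if $R(s)>y(s)$. Put $t_0=t_1/2$, $\bar R(t)=\sup_{t_0\le s\le t}R(s)$ and $z_{\min}=\min z(t)$. Denote the integral in (1.2) by $\mathcal J$. The derivative of $\gamma/q$ vanishes at an interior minimum, so $x\int_{t_1}^{t_2}e^{z_{\min}-z(t)}dt\to\infty$. Hence

$$\sup_t\Psi(t,y(t))=o(\mathcal J).\tag{3.13}$$

Fix a small $\theta>0$. Divide $[t_1,t_2]$ into equal cells $[s_j,s_{j+1}]$ of length asymptotic to $\theta/x$, and let $\mathcal J_j$ be the part of $\mathcal J$ from cell $j$. On a cell, $y(t)$ and $z(t)$ vary by $O(\theta)$, and $\gamma'/\gamma=-1/(2t(1-t))$. Subtracting two instances of Theorem 1.1 gives

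$$P\{\bar R(s_j)\le y<\bar R(s_{j+1})\}=(1+O(\theta)+o(1))\mathcal J_j,\tag{3.14}$$

uniformly in $j$ and in $y(s_j)\le y\le y(s_{j+1})$.

**Upper bound.** Suppose that $\bar R(t_1)\le y(t_1)$ and that $(s_j,s_{j+1}]$ is the first cell containing an exceedance. Then the event in (3.14) occurs with $y=y(s_j)$. By (3.13), the probability in (1.2) is at most $(1+O(\theta)+o(1))\mathcal J$.

**Lower bound.** Let $E_j$ be the event in (3.14) with $y=y(s_{j+1})$, and let $F_j$ be the event that $[t_1,s_j]$ contains an exceedance. On $E_j$ there is an exceedance in $(s_j,s_{j+1}]$, so the events $E_j\setminus F_j$ are disjoint. It is enough to prove, for fixed $\theta$, that

$$\sum_jP(E_j\cap F_j)=o(\mathcal J),\tag{3.15}$$

and then to let $\theta\to0$.

Use the notation of the lemmas with $t=s_{j+1}$ and with the level $y=y(s_{j+1})$ in place of $x$. The point $s_j$ corresponds to $u_0=1+\kappa\varepsilon^2$ with bounded $\kappa$. On $E_j$, the event $\mathcal B$ fails and $M(u)>yD(u)$ for some $u\in[1,u_0]$. On $F_j$ there is an exceedance corresponding to some $v\ge u_0$. We distinguish two cases.

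*Case 1: $v>1+\varepsilon^{15/8}$.* Let this exceedance lie in $[s_l,s_{l+1}]$, and apply Lemma 3.2(a) at the point $s_{l+1}$ with the level $y(s_l)$. Except with probability $O(\exp(-z_{\min}-cx^{1/8}))$, $W$ is within $C\varepsilon$ of an affine function on $[s_{l+1},1]$.

Hence the event $\mathcal K$ occurs that $Y$ is within $C\varepsilon$ of an affine function on $[u_0,1+\varepsilon^{15/8}/2]$. By scaling and (3.7) for $i=2$, we have $P(\mathcal K)\le C\exp(-c\varepsilon^{-1/8})$. Apply Lemma 3.2(b) with $u_1=u_0$ and sum over the $O(x^2)$ pairs $(j,l)$. This case contributes $O(\exp(-z_{\min}-cx^{1/16}))=o(\mathcal J)$ to (3.15).

*Case 2: $v\le1+\varepsilon^{15/8}$.* Now $M(v)/D(v)>y-C\varepsilon^{-1/8}$. Apply Lemma 3.2(a) at this lower level to both $u$ and $v$. The exceptional event is still negligible, and $\varepsilon$ changes only by a factor $1+o(1)$. As in Lemma 3.3, it follows that $\tau'\le v$ and that $G'$ occurs. Moreover,

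$$M(u)>yD_*\ge c/\varepsilon,\qquad\sup_{[u,\tau']}|B_u|\le C\varepsilon,\qquad\sup_{[\tau',T]}|B_u-B_{\tau'}|\le C\varepsilon^{3/2}.$$

The second bound holds because $|r|\le C\varepsilon$ on $[0,\tau']$, the slopes involved are $O(\varepsilon^{-1/4})$, and $\tau'-u=O(\varepsilon^{7/4})$. The third is (3.1).

If $i=1$, these bounds give $M(\tau')\ge M(u)-C\varepsilon^{3/2}$, so $\mathcal C$ occurs. If $i=2$, the same is true unless $B_u$ attains its maximum or minimum in $[u,\tau']$. In that situation $\sup_{[u,T]}|B_u|\ge yD_*-C\varepsilon$. Since $|b(1)-b_*|\le D_*$, (3.1) then gives $\sup_{[1,T]}|B_1|\ge yD_*-C\varepsilon$.

The bridge $B_1$ is independent of $D_*$, and $P\{\sup_{[1,T]}|B_1|>w\}\le2e^{-2\rho w^2}$. As $\varepsilon/3\le D_*\le3\varepsilon$, this situation has probability $O(L(\omega))$. That is $o(\Psi(t,y))$, because $A(z)=2z$.

Thus, up to probability $o(\Psi(t,y))$, Case 2 implies $\mathcal C\setminus\mathcal B$. By Lemma 3.3 this event also has probability $o(\Psi(t,y))$, uniformly in $j$. Since $\sum_j\Psi(s_{j+1},y(s_{j+1}))=O(\mathcal J/\theta)$, (3.15) follows. □

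*Proof of Corollary 2.1.* The first formula is Theorem 1.4 with $z(t)=\pi x$.

For the second, $z(t)=\pi xt^{-1/2}(1-t)^{1/2-\nu}$ has its unique minimum at $t=1/(2\nu)$, where $z''/z=1/(2t^2(1-t))$. Theorem 1.4 and Laplace's method give the stated expression for the supremum over any $[t_1,t_2]\subset(0,1)$ with this point in its interior.

It remains to discard the ends. Let $\Xi$ have the law of $\sup_{[0,1]}|W|$. Whatever its dependence on $D_*$, (3.7) gives

$$P\{\Xi>aD_*\}\le P\{\Xi>\sqrt a\}+P\{D_*<1/\sqrt a\}\le Ce^{-ca}.$$

By (3.4) and scaling, the range $t\le t_1\le1/2$ therefore contributes at most $C\exp(-cx/\sqrt{t_1})$. The range $2^{-j}\le1-t\le2^{1-j}$ contributes at most $C\exp(-c2^{j(\nu-1/2)}x)$. The total is $o(e^{-z})$ if $t_1$ and $1-t_2$ are small enough. □

*Proof of Theorem 2.1.* Write $x=x_n$, $z=\gamma(1-\delta)x$ and $d_n=C_0(x+\log n)/\sqrt n$, with $C_0$ large. The decomposition of Phillips and Solo [11] gives

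$$\sum_{j\le k}e_j=\Big(\sum_j\alpha_j\Big)\sum_{1\le j\le k}\chi_j+\tilde e_0-\tilde e_k.$$

Here $\tilde e$ is a linear process with absolutely summable coefficients, so it has an exponential moment. By Komlós, Major and Tusnády [6], the first $n$ standardized partial sums of the $\chi_j$ can be coupled with a Wiener process so that the maximal error exceeds $C\log n+y$ with probability at most $Ce^{-cy}$.

Combining these facts with Gaussian tail bounds and (3.7), we find for each $n$ a Wiener process $W$ such that, except with probability $O(e^{-2z})$,

$$\sup_{s\le1}\Big|\frac1{\sigma\sqrt n}\sum_{j\le ns}e_j-W(s)\Big|\le d_n,\qquad\sup_{|s-s'|\le2/n}|W(s)-W(s')|\le d_n,$$

$$\sup_{[0,1]}|W|\le C_0\sqrt x,\qquad D_*\ge\frac1{C_0\sqrt x}.$$

Divide $\Sigma_1$ and $\Sigma_2$ by $\sigma\sqrt n$, and $\Sigma_3$ by $\sigma n$. If $s\in[\delta,1-\delta]$ and $|k-ns|\le1$, the numerator and denominator at $k$ then differ by $O(d_n)$ from those of $R(s)$. The extra term in the definition in [5] is also $O(d_n)$.

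By (3.4), the denominator of $R(s)$ is at least $cx^{-1/2}$. Hence, with $\theta_n=Cx^{3/2}d_n$,

$$P\{V>x+\theta_n\}-O(e^{-2z})\le P\{V_{n,i}>x\}\le P\{V>x-\theta_n\}+O(e^{-2z}).$$

The condition $x=o(n^{1/5})$ gives $\theta_n\to0$, and Theorem 1.1 completes the proof. □
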